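\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\Acc}{\mathrm{Acc}}
\newcommand{\Odds}{\mathrm{Odds}}
\newcommand{\Eval}{\mathrm{Eval}}
\newcommand{\soft}{\mathtt{soft}}
\newcommand{\tS}{\widetilde S}
\newcommand{\cL}{\mathcal L}
\newcommand{\cH}{\mathcal H}

\title{When ``RL Generalizes, SFT Memorizes'':\\
The Exact Coverage Threshold in Shallow Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hou et al.\ (2026) compared Supervised Fine-Tuning (SFT) and Reinforcement Learning (RL) in a one-layer attention model with $K$ correct solution methods per question. Their out-of-distribution (OOD) theorem treats one population gradient step and leaves open all methods with training frequency between $1/K$ and $1/\log K$. We analyze gradient descent in the same model for up to exponentially many steps. First, under a nondegeneracy condition, we give a formula for the OOD error of every method, accurate to a factor $1+o(1)$. With their output scale and a large context vocabulary, the threshold is $p_*/\log K$ for an explicit cutoff frequency $p_*$. Second, we show that methods below the threshold stay at the accuracy of the untrained model for up to $\exp(K/\mathrm{polylog}\,K)$ steps, whereas RL reaches the smallest possible OOD error on all methods in polynomially many steps. Third, we extend the results to finite SFT datasets and sampled RL rollouts. We also close the gap for a single step and correct two clauses of the earlier theorem.
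\end{abstract}

\section{Introduction}

Language models tuned by RL often transfer to new tasks better than models tuned by SFT~\cite{chu}. Hou et al.~\cite{hou} trace much of this difference to how well the SFT data cover rare solution methods. They support this with a shallow transformer in which each question has $K$ correct methods. Their Theorem~4.3 states that, after one population gradient step, RL generalizes on every method, while SFT generalizes on methods of frequency at least $1/\log K$ and fails on methods of frequency at most $1/K$.

This leaves almost the whole range of polynomially rare methods undecided. It also does not say whether the failure of SFT survives a second step. We therefore ask:
\begin{itemize}
\item[1.] \emph{How frequent must a method be for SFT to generalize on it?}
\item[2.] \emph{Can more steps or more samples close the gap between SFT and RL?}
\end{itemize}

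For the first question, we show that SFT acquires methods in order of frequency and then stalls at a cutoff $p_*$, the frequency at which the acquired methods use up the available attention. Theorem~\ref{thm:sft} gives the error of every method along the trajectory. With the output scale of~\cite{hou} and a large context vocabulary, the OOD accuracy on a method of frequency $p$ settles at
\[
\frac{1}{1+K^{-p/(2p_*)}}+o(1).
\]
The threshold is thus $p_*/\log K$. It depends on the shape of the tail, and it has order $K^{-u}/\log K$ in examples with $u$ ranging over a dense subset of $(0,1)$.

For the second question, we prove an exponential separation. RL reaches the best error that the architecture allows, on all methods, in polynomially many steps (Theorem~\ref{thm:rl}). With the same learning rate, SFT can stay at accuracy $1/2+o(1)$ on almost all methods for $\exp(K/\log^{27}K)$ steps. When $p_*$ is a constant, we find the order of the exponent in the waiting time for a wide range of context vocabulary sizes. Further samples from the same source stop changing the curve once there are about $1/p_*$ per question, up to logarithmic factors (Corollary~\ref{cor}).

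Finally, we return to the one-step setting and locate its threshold as well (Proposition~\ref{prop:one}). Two clauses of~\cite[Theorem~4.3]{hou} need correction: the error rate $K^{-3}$, and the claim that one SFT step always fails on rare methods. Section~\ref{sec:one} explains both. Our proofs do not rely on any result of~\cite{hou}. Related work is discussed in Appendix~\ref{app:rel}.

\section{Preliminaries}

The data model, architecture, population objectives and test prompts are those of~\cite{hou}.

\textbf{Data model.} There are $L$ questions. Question $l$ has a query embedding $u_l$ and informative tokens $v_{l,1},\dots,v_{l,K}$, one for each method. The context tokens $\tilde v_1,\dots,\tilde v_J$ are shared by all questions. All these row vectors are orthonormal. A prompt $P$ for question $l$ has $N$ independent rows. A row equals each $v_{l,k}$ with probability $1/(2K)$ and each $\tilde v_j$ with probability $1/(2J)$. The answers are the $LK+1$ one-hot vectors $a_{l,k}$ and $\tilde a$, of which $a_{l,1},\dots,a_{l,K}$ are correct for question $l$. The SFT label is $a_{l,k}$ with probability $p_{l,k}$, independently of $P$.

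\textbf{Model architecture.} Put $\lambda=c\log K$. The answer distribution is $F=\soft(\soft(u_lWP^\top)PW_{\rm lm})$, with the fixed head
\[
W_{\rm lm}=\lambda\Big(\sum_{l,k}v_{l,k}^\top\Big(a_{l,k}-\sum_{l'\ne l}\sum_{k'}a_{l',k'}-\tilde a\Big)+\sum_j\tilde v_j^\top\tilde a\Big).
\]
The proofs in~\cite{hou} take $c=2$. We allow any fixed $c\ge2$.

\textbf{Training recipes.} Training starts at $W=0$, weights the questions equally, and uses a constant learning rate $\eta$.
\begin{itemize}
\item \emph{Population SFT} is gradient descent on the expected cross-entropy. \emph{Empirical SFT} uses the average over a fixed set of $n\le e^K$ independent examples per question.
\item \emph{Population RL} is gradient ascent on the probability of a correct answer. \emph{Sampled RL} uses the REINFORCE estimator~\cite{williams}. At each step it averages $\mathbf 1\{A\text{ correct}\}\nabla\log F_A$, with $A\sim F$, over $G=\lceil K^{2c+7}\log(K+J)\rceil$ fresh prompts per question.
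\end{itemize}
We call $\eta$ \emph{stable} if $1/K\le\eta\le L/(5\lambda^2)$. The upper limit guarantees that the SFT loss decreases at each step.

\textbf{OOD evaluation.} The test prompt for method $k$ of question $l$ has $N/2$ copies of $v_{l,k}$ and $N/2$ arbitrary context tokens. Its only correct answer is $a_{l,k}$. Let $\Acc_{l,k}$ be the probability of this answer, and let $\Odds_{l,k}=(1-\Acc_{l,k})/\Acc_{l,k}$. For mixture weights $\rho_{l,k}\ge0$ with $\sum_k\rho_{l,k}=1$, put $\Eval=L^{-1}\sum_{l,k}\rho_{l,k}\Acc_{l,k}$.

\textbf{Regime.} Throughout, $K\to\infty$, $L=o(K)$, $J\ge1$ is arbitrary, and $N\ge(K+J)^{2c+12}$ is even. Implied constants depend only on $c$ and on constants in the hypotheses. The questions evolve separately (Appendix~\ref{app:not}), so we usually fix one, drop the index $l$, and order its methods so that $p_1\ge\dots\ge p_K$.

\section{OOD Generalization of Shallow Transformers}

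\subsection{The Error Floor and the One-Step Threshold}\label{sec:one}

We first determine the best error that any weight matrix can achieve.

\begin{proposition}[Error Floor]\label{prop:floor}
Let $s_k$ be the total attention on the informative token in the test prompt for method $k$. If $s_k\ge1/2-O(1/\lambda)$, then
\begin{equation}\label{eq:odds}
\Odds_k=(1+o(1))K^{1-cs_k}.
\end{equation}
Moreover, every $W$ satisfies $1-\Eval\ge(K-1)/(K^c+K-1)=(1+o(1))K^{1-c}$.
\end{proposition}
\begin{proof}
The correct answer has logit $\lambda s_k$. The other $K-1$ answers to this question have logit $0$, the answer $\tilde a$ has logit $\lambda(1-2s_k)$, and the rest have logit $-\lambda s_k$. Hence
\[
\Odds_k=K^{-cs_k}\big(K-1+K^{c(1-2s_k)}+(L-1)K^{1-cs_k}\big).
\]
Both claims follow, since $s_k\le1$, $c\ge2$ and $L=o(K)$.
\end{proof}

The rate $O(K^{-3})$ stated in~\cite[Theorem~4.3]{hou} is therefore impossible for $c<4$. The softmax denominators in its proof omit the $K-1$ answers with logit $0$. For $c=2$ the optimal error is $(1+o(1))/K$, and the untrained model has accuracy $1/2+o(1)$.

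\begin{proposition}[One SFT Step]\label{prop:one}
Let $c=2$ and $L\ge2$. For every $p$ and every $\eta>0$, one step of population SFT gives
\[
\Odds_k=(1+o(1))K^{-\tanh(\Delta_k/2)},\qquad
\Delta_k=(1+o(1))\,\frac{\eta\log K}{LK}\Big(p_k+\frac{L-1}{2K}+\frac{L+1}{2J}\Big).
\]
In particular, for $\eta=\Theta(LK)$, we have $\Acc_k\to1$ if and only if $(p_k+L/K+L/J)\log^2K\to\infty$.
\end{proposition}

When $L/K+L/J=O(1/\log^2K)$, the one-step threshold is thus $1/\log^2K$. The gradient behind this formula already appears in~\cite[Lemma~D.4]{hou}, but the proof of their failure clause drops the terms that do not involve $p_k$. These terms can dominate. The step-size condition of their Lemma~D.5 forces $\frac{\eta}{LK}\cdot\frac{L+1}{2J}\ge2-o(1)$. Under that condition $\Delta_k\ge(2-o(1))\log K$, so one SFT step reaches the error floor even when $p_k=0$. A single large step therefore need not separate SFT from RL. We now turn to stable learning rates.

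\subsection{SFT Stalls at an Explicit Cutoff Frequency}

For $0\le r\le K$, define
\[
q_r=\sum_{k>r}p_k,\qquad D_r=\sum_{k\le r}\log\frac{Kp_k}{q_r},
\]
with $D_r=\infty$ if $q_r=0$. The sequence $D_r$ is nondecreasing and starts at $0$. Define the \emph{cutoff index}, \emph{cutoff frequency} and \emph{margin} by
\[
m=\min\{r:D_r\ge\lambda\},\qquad p_*=p_m,\qquad \gamma=\min\{1,\ q_m,\ \lambda-D_{m-1},\ D_m-\lambda\}.
\]
Informally, $D_r$ is the total logit needed to fit the top $r$ frequencies while the other methods stay at logit $0$. Attention supplies a total of at most $\lambda$.

\begin{assumption}[Nondegenerate Cutoff]\label{ass}
The margin is positive, and the number of steps $T\ge1$ satisfies
\[
B:=\frac{L+\log(KT)}{p_*}=o(\xi^{26}K),\qquad\text{where }\xi=\gamma/\lambda .
\]
\end{assumption}

For constant $\gamma$ and $L$, this permits every $p_*\ge(\log K)^{28}/K$ and every $T\le\exp(Kp_*/\log^{27}K)$. No dominant head method is required.

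\begin{theorem}[OOD Error Along the SFT Trajectory]\label{thm:sft}
Run population SFT with a stable learning rate, and let Assumption~\ref{ass} hold. There are numbers $0=\vartheta_0\le\vartheta_1\le\dots\le\vartheta_T\le1$ and $\beta_0,\dots,\beta_T$ such that, uniformly over methods $k$ and steps $t\le T$,
\begin{equation}\label{eq:main}
\Odds_k(t)=(1+o(1))\,K^{1-c/(1+\omega_k(t))},\qquad
\omega_k(t)=\frac{J}{J+\beta_t}\Big(1-\vartheta_t\frac{p_k}{p_*}\Big)_+ .
\end{equation}
These numbers have the following properties.
\begin{itemize}
\item (The cutoff is reached.) We have $\vartheta_t=1$ whenever $K^{14m}\le t\le T$. At these steps, every method with $p_k\ge p_*$ has the optimal error $(1+o(1))K^{1-c}$.
\item (Further progress is logarithmic.) We have $-O(1/\lambda)\le\beta_t\le O(B)$ for all $t\le T$. Also, $\beta_t\ge\frac12\log T-3\log K$ for all but at most $T/K$ of the steps $t<T$.
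\end{itemize}
With probability $1-e^{-\Omega(K)}$, the same statement holds for empirical SFT, with $p$ replaced throughout by the empirical label frequencies.
\end{theorem}

Since $(m-1)\log(Kp_*)\le D_{m-1}<\lambda$, we have $m\le1+\lambda/\log(Kp_*)$. The time $K^{14m}$ is therefore polynomial when $p_*\ge K^{-1+\Omega(1)}$, and it is always quasi-polynomial. After this time, rarer methods improve only through $\beta_t$, which measures how strongly the context tokens are suppressed.

\begin{corollary}[Threshold, Waiting Time and Data Scale]\label{cor}
Use a stable learning rate. Parts (a) and (b) concern population SFT with $c=2$.
\begin{itemize}
\item[(a)] (Exact threshold.) If Assumption~\ref{ass} holds and $B\log K=o(J)$, then for all $k$ and $t\le T$,
\[
\Acc_k(t)=\big(1+K^{-\vartheta_tp_k/(2p_*)}\big)^{-1}+o(1).
\]
For $K^{14m}\le t\le T$, it follows that $\Acc_k(t)\to1$ if and only if $p_k\log K/p_*\to\infty$. If $p_k\log K/p_*\to0$, then $\Acc_k(t)=1/2+o(1)$ at every step $t\le T$.
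\item[(b)] (Waiting time.) Suppose $p_*,\gamma=\Theta(1)$, $(L+\log K)\log K=o(J)$ and $J=o(K/\log^{25}K)$. A method with $p_k=o(1/\log K)$ first reaches accuracy $2/3$ after $\exp(\Theta(J/\log K))$ steps.
\item[(c)] (Data scale.) If Assumption~\ref{ass} holds and $n\ge\xi^{-6}/p_*$, then with probability $1-o(1)$ empirical SFT satisfies the conclusions of Theorem~\ref{thm:sft} with the population values of $p$, $m$ and $p_*$.
\end{itemize}
\end{corollary}

\textbf{Examples.} Take $c=2$, $J=K$ and $L=O(1)$.

Let $p_1=1/2$ and $p_k\propto(k+K^u)^{-2}$ for $k\ge2$, where $0<u<1$ and $1/(1-u)$ is not an integer. This distribution satisfies the long-tail assumption of~\cite{hou}. For bounded $r\ge1$ we have $q_r\to1/2$ and $D_r=(1+(r-1)(1-u))\log K+o(1)$. Thus $m=1+\lceil1/(1-u)\rceil$, $\gamma\to1/2$ and $p_*\sim K^{-u}/2$. The threshold has order $K^{-u}/\log K$. In polynomial time, SFT therefore generalizes on methods far rarer than $1/\log K$.

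Next let $p_k\propto k^{-2}$. Then $D_1=\log K+O(1)$ and $D_2=2\log K+\log(p_1p_2/q_2^2)$, where $p_1p_2/q_2^2\to1.60\ldots$. Thus $m=2$ and $p_*,\gamma=\Theta(1)$. Under the uniform test mixture, $\Eval=1/2+o(1)$ during the first $\exp(K/\log^{27}K)$ steps.

\subsection{RL Reaches the Error Floor in Polynomial Time}

\begin{theorem}[OOD Error of RL]\label{thm:rl}
For each stable learning rate there is a deterministic time $t_{\rm RL}\le K^{c+5}$ such that $1-\Eval=(1+o(1))K^{1-c}$, uniformly over test mixtures, in both of the following cases.
\begin{itemize}
\item (Population RL.) At every step $t\ge t_{\rm RL}$.
\item (Sampled RL.) At every step $t_{\rm RL}\le t\le K^{1/4}t_{\rm RL}$, with probability $1-e^{-\Omega(K)}$.
\end{itemize}
\end{theorem}

By Proposition~\ref{prop:floor}, this error is optimal, including its leading constant. In the second example above, RL solves all methods within $K^7$ steps, while SFT with the same learning rate needs more than $\exp(K/\log^{27}K)$. The sampled case shows that the separation does not depend on the exact symmetry of the population RL gradient.

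\section{Conclusion}

In this model, the generalization of SFT at stable learning rates is governed by a cutoff frequency that can be read off the data distribution. With a large context vocabulary, methods far below the cutoff gain nothing from polynomially many further steps or from more samples of the same source. RL has no such cutoff.

Assumption~\ref{ass} excludes nearly flat tails, for which $p_*$ is within a polylogarithmic factor of $L/K$, and distributions with a very small margin. For these we have only the one-step result. We have not optimized the polynomial and logarithmic exponents, and we do not analyze sampled RL beyond the stated window.

\appendix
\section{Related Works}\label{app:rel}

\textbf{Theory of SFT and RL.} The closest work is~\cite{hou}, which introduced the model and the idea that RL treats correct methods symmetrically while SFT weights them by frequency. Cheng et al.~\cite{cheng} identify the strategies that survive under RL and SFT in a two-stage log-linear policy. Wang et al.~\cite{wang} give Bayesian sample bounds for long-tailed concepts. Wei and Kim~\cite{wei} separate RL from SFT through backtracking, and Huang et al.~\cite{huang} analyze both on compositional tasks. These last four papers use different models and do not determine the threshold left open in~\cite{hou}.

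\textbf{Softmax dynamics.} The tendency of trained attention to concentrate is studied in~\cite{tian,varre}, and slow convergence caused by softmax parametrization in~\cite{mei,li}. Several of our tools are known. Conservation of the sum of logits, and the resulting Jensen bound on the normalizer, are used for example in~\cite{benhaim}. Our coordinates $e^{-b_i}$ reflect the correspondence between exponential parametrization and log-barrier mirror descent~\cite{amid}. Successive activation of coordinates, studied through dual variables and a change of time, is familiar from diagonal linear networks~\cite{berthier,pesme}. What we add is the cutoff $p_*$, the proof that discrete gradient descent reaches it and stays there, and the resulting OOD formula.

\section{Notations and Outline of Proofs}\label{app:not}

\textbf{Notations.} Fix a question $l$. The index $k$ denotes an informative token, $j$ a context token, and $i$ either kind. The attention logits are $b_k=u_lWv_{l,k}^\top$ and $b_j=u_lW\tilde v_j^\top$. Taken over all questions, these are orthonormal coordinates of $W$, and the objective of each question depends only on its own logits. So gradient descent on $W$ is separate gradient descent on the vector $b$ of each question.

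\begin{center}
\begin{tabular}{ll}
\toprule
Notation & Description\\
\midrule
$\kappa=\eta\lambda/L$ & Normalized step, in $[K^{-2},1/(5\lambda)]$ if $\eta$ is stable\\
$y_k=Ke^{-b_k},\ y_j=Je^{-b_j}$ & Reciprocal coordinates; $1/y_i$ is the \emph{weight} of token $i$\\
$M=\sum_i1/y_i$ & Total weight, equal to $2$ at $t=0$\\
$S_i=1/(My_i),\ \tS=\sum_jS_j$ & Attention at the expected token counts\\
$d\tau_t=\kappa/M(t),\ \tau_t=\sum_{r<t}d\tau_r$ & The \emph{clock}\\
$\int_s^tf=\sum_{s\le r<t}f(r)\,d\tau_r$ & Sum against the clock\\
$\delta=K^{-c-3}$ & Tolerance for sampling errors\\
\bottomrule
\end{tabular}
\end{center}

For any $S\in\mathbb R^{K+J}$, define
\[
Z=\sum_ke^{\lambda S_k}+e^{\lambda(2\tS-1)}+(L-1)Ke^{\lambda(\tS-1)},\qquad
F_k=\frac{e^{\lambda S_k}}Z,\qquad \Phi=\sum_kF_k,
\]
\[
\psi=\frac{2e^{\lambda(2\tS-1)}+(L-1)Ke^{\lambda(\tS-1)}}Z,\qquad
\ell(S)=\frac{\log Z}\lambda-\sum_kp_kS_k .
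\]
When $S$ is an attention vector, $F_k$ is the probability of $a_{l,k}$, $\lambda\ell$ is the cross-entropy, and $Z\ge K$. We call the last two terms of $Z$ the \emph{wrong-answer terms}. The function $\ell$ is convex on all of $\mathbb R^{K+J}$. Put $h=-\nabla\ell$ for SFT and $h=\nabla\Phi/\lambda$ for RL, that is,
\[
\text{SFT: }\ h_k=p_k-F_k,\ \ h_j=-\psi;\qquad\quad
\text{RL: }\ h_k=(1-\Phi)F_k,\ \ h_j=-\Phi\psi .
\]
In both cases $h_i\in[-2,1]$. Let $\bar h=\sum_iS_ih_i$ and $H_t=\int_0^t\bar h$.

\textbf{Roadmap.} The two lemmas below put all four training recipes in a common form. Appendix~\ref{app:sft} proves Proposition~\ref{prop:one} and Theorem~\ref{thm:sft}, Appendix~\ref{app:rl} proves Theorem~\ref{thm:rl}, and Appendix~\ref{app:cor} proves Corollary~\ref{cor}.

\begin{lemma}[Logit Updates]\label{lem:up}
Every recipe preserves $\sum_ib_i=0$. If $\min_ib_i\ge-3\log K$, the next increment $z$ of $b$ satisfies
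\begin{equation}\label{eq:up}
z_i=\kappa S_i(h_i-\bar h+e_i),\qquad|e_i|\le\delta .
\end{equation}
For SFT, let $\cL(b)$ be the training loss of the question divided by $\lambda$. Then also $|\cL(b)-\ell(S)|\le\delta$. For empirical SFT, these bounds hold for all such $b$ simultaneously with probability $1-e^{-\Omega(K)}$. For sampled RL, \eqref{eq:up} holds at each step with conditional probability $1-e^{-\Omega(K)}$.
\end{lemma}
\begin{proof}
A prompt with token counts $n_i$ has attention $\hat S_i\propto n_ie^{b_i}$. For any smooth $f$,
\[
\partial_{b_i}f(\hat S)=\hat S_i\big(\partial_if(\hat S)-\langle\hat S,\nabla f(\hat S)\rangle\big).
\]
These derivatives sum to zero, which gives the conservation law.

Call a prompt \emph{balanced} if $|n_i/\mathbb En_i-1|\le K^{-c-4}$ for all $i$. By Chernoff's bound and the lower bound on $N$, a prompt is unbalanced with probability at most $2(K+J)e^{-(K+J)^3/6}$. On a balanced prompt, $\hat S_i=(1+O(K^{-c-4}))S_i$ for every $b$. Replacing $\hat S$ by $S$ then changes each output logit by $O(\lambda K^{-c-4})=o(\delta)$. It changes $\ell$, $h_i$ and $\bar h$ by $o(\delta)$ as well, for every label distribution.

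The hypothesis and conservation give $\max_ib_i\le3(K+J)\log K$, so $S_i\ge e^{-(K+J)^2}$. Unbalanced prompts therefore contribute $o(\delta S_i)$ to coordinate $i$ of the expected gradient and $o(\delta)$ to the expected loss. This proves the population cases.

In the other two cases, all prompts used are balanced with probability $1-e^{-\Omega(K)}$. Since $\ell$ is affine in $p$, averaging over examples settles empirical SFT. For sampled RL, condition on the prompts. Coordinate $i$ of each REINFORCE term, divided by $\lambda S_i$, lies in $[-6,6]$ and has mean $h_i-\bar h+o(\delta)$. Hoeffding's inequality bounds the failure probability by $2(K+J)e^{-G\delta^2/288}=e^{-\Omega(K)}$.
\end{proof}

\begin{lemma}[Reciprocal Coordinates]\label{lem:y}
Let $\eta$ be stable. Then $M\ge1$, so $S_i\le1/y_i$ and $d\tau\le\kappa$. If \eqref{eq:up} holds at all steps before $t$, then each of these steps changes $y_i$ by at most $8\,d\tau$, and
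\begin{equation}\label{eq:y}
y_i(t)=y_i(0)+H_t-\int_0^t(h_i+e_i)+R_i(t).
\end{equation}
Here $R_i(0)=0$, each increment of $R_i$ lies in $[0,y_iz_i^2]$, and $y_iz_i^2\le S_i\,d\tau$. For two tokens $i,i'$ of the same kind,
\begin{equation}\label{eq:spread}
|y_i(t)-y_{i'}(t)|\le3\int_0^t\big(|h_i-h_{i'}|+2\delta\big).
\end{equation}
\end{lemma}
\begin{proof}
Either $\sum_kb_k\ge0$ or $\sum_jb_j\ge0$, so Jensen's inequality gives $M\ge1$. Put $x_i=y_iz_i=(h_i-\bar h+e_i)\,d\tau$. Then $|x_i|\le4\,d\tau$ and $|z_i|\le4\kappa S_i\le1$. The next value of $y_i$ is $y_ie^{-z_i}$. For $|z|\le1$ we have $|e^{-z}-1|\le2|z|$ and $0\le e^{-z}-1+z\le z^2$. These give the increment bound and \eqref{eq:y}, with $y_iz_i^2\le16\kappa S_i\,d\tau\le S_i\,d\tau$.

On the convex region $y\ge1/M$, $|x|\le4\kappa/M$, the map $(y,x)\mapsto ye^{-x/y}$ has $y$-derivative $(1+x/y)e^{-x/y}\in[0,1]$ and $x$-derivative of absolute value at most $3$. So one step increases $|y_i-y_{i'}|$ by at most $3|x_i-x_{i'}|$, which proves \eqref{eq:spread}.
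\end{proof}

In particular $e^{-b_i(t)}\le1+8\tau_t$. By induction, the hypothesis of Lemma~\ref{lem:up} holds as long as $\tau_t\le K^2$.

\section{Proofs of SFT}\label{app:sft}

\textbf{Proof outline.} We first treat a single step. For long trajectories, Lemma~\ref{lem:prof} expresses all informative logits through the clock. Lemma~\ref{lem:stall} shows that the clock cannot go noticeably past $K/p_*$, and Lemma~\ref{lem:prog} shows that it gets close to $K/p_*$ within $K^{14m}$ steps. For empirical SFT we work on the event of Lemma~\ref{lem:up}, and the proofs are identical.

\subsection{One Gradient Step}

\begin{proof}[Proof of Proposition~\ref{prop:one}]
At $b=0$ we have $S_k=1/(2K)$, $S_j=1/(2J)$ and $Z=Ke^{\lambda/(2K)}+L=(1+o(1))K$. Also $\psi=(L+1)/Z$ and $\bar h=L/(2KZ)-(L+1)/(2Z)$. Since $L\ge2$,
\[
h_k-\bar h=p_k+(1+o(1))\frac{L-1}{2K},\qquad h_j-\bar h=-(1+o(1))\frac{L+1}{2K}.
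\]
The context logits are equal by symmetry. By \eqref{eq:up} and $\kappa/(2K)=\eta\log K/(LK)$, the gap $\Delta_k=b_k-b_j$ after one step has the stated form. It is positive and $2s_k-1=\tanh(\Delta_k/2)$, so \eqref{eq:odds} applies. Finally, $\Acc_k\to1$ exactly when $\Delta_k\log K\to\infty$.
\end{proof}

\subsection{Learning Dynamics of SFT}

From now on $\eta$ is stable and Assumption~\ref{ass} holds. Put $\epsilon=\xi^{13}$. For large $K$,
\begin{equation}\label{eq:par}
1/p_*\le B=o(\epsilon^2K),\qquad L+\lambda=o(\epsilon^2Kp_*),\qquad m\le\lambda,\qquad \xi\le1/\lambda,\qquad \xi=o(\gamma).
\end{equation}
Call a step $t\le T$ \emph{admissible} if $\tau_t\le2K/p_*$. Then $\tau_t\le K^2$, so Lemmas~\ref{lem:up} and~\ref{lem:y} apply, and $\delta\tau_t\le K^{-3}$. Call the methods in $\cH=\{k:p_k\ge p_*/8\}$ \emph{heavy} and the others \emph{light}. We have $1\le|\cH|\le8/p_*=o(K)$.

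\begin{lemma}[Descent]\label{lem:desc}
The loss $\cL(b(t))$ is nonincreasing, and $\sum_t\|z(t)\|_2^2\le6\kappa$.
\end{lemma}
\begin{proof}
Along a unit direction in $b$, the first two derivatives of $\hat S$ have $\ell_1$-norm at most $1$ and $2$. Also $\|\nabla\ell\|_\infty\le2$ and $\nabla^2\ell[x,x]\le4\lambda\|x\|_1^2$. So $\cL$ is $(4\lambda+4)$-smooth. Since $z=-\kappa\nabla\cL$ and $\kappa\le1/(5\lambda)$, each step lowers $\cL$ by at least $\|z\|_2^2/(2\kappa)$. Finally, $0\le\cL\le1+\log(LK+1)/\lambda\le3$.
\end{proof}

Define $\alpha_t=\sum_k(e^{-b_k}-1)$ and $\beta_t=\sum_j(e^{-b_j}-1)$. Thus $K+\alpha_t$ is the mean of the $y_k$, and $J+\beta_t$ is the mean of the $y_j$. By conservation,
\begin{equation}\label{eq:ab}
\alpha_t+\beta_t=\sum_i(e^{-b_i}-1+b_i)\ge\max\big\{0,\ \max_ib_i-1\big\}.
\end{equation}

\begin{lemma}[Logit Profile]\label{lem:prof}
At every admissible step $t$:
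\begin{itemize}
\item[(a)] $e^{-b_k}=(1-p_k\tau_t/K)_++O(\epsilon)$ for all $k$;
\item[(b)] $y_j=J+\beta_t+O(K^{-3})$ for all $j$, and $\beta_t\ge\max\{0,\alpha_t\}-O(1/\lambda)$;
\item[(c)] the context tokens have total weight at most $2$, the wrong-answer terms are $O(L)$, and $\psi=O(L/K)$;
\item[(d)] $|H_t|=O(B)$ and $\beta_t\le O(B)$.
\end{itemize}
\end{lemma}
\begin{proof}
Assume that $|H_s|\le\epsilon K$ for all $s\le t$. We derive (a)--(d) at all steps up to $t$, with constants independent of $t$. Since $B=o(\epsilon K)$ and $|H_{t+1}-H_t|\le1$, part (d) then extends this assumption to $t+1$, and the lemma follows by induction.

\emph{Part (a).} By \eqref{eq:y} and $h_k\le p_k$,
\begin{equation}\label{eq:low}
y_k(t)\ge K-p_k\tau_t+H_t-1 .
\end{equation}
Together with $y_k>0$, this is the lower bound. For the upper bound we may suppose $y_k(t)>\epsilon K$. Let $s$ be the smallest index such that $y_k>\epsilon K$ throughout $[s,t]$. Either $s=0$ or $y_k(s)\le\epsilon K+8$. On $[s,t]$ we have $S_k\le1/(\epsilon K)=o(1/\lambda)$, and hence $F_k\le2/K$. Therefore \eqref{eq:y} gives
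\[
y_k(t)\le y_k(s)-p_k(\tau_t-\tau_s)+2\epsilon K+\tau_t\Big(\frac2K+\delta+\frac1{\epsilon K}\Big).
\]
The last term is $O(1/(\epsilon p_*))=O(\epsilon K)$, which proves (a). In particular, $e^{-b_k}\le2$ for all $k$, and $y_k\ge K/2$ for light $k$.

\emph{Parts (b) and (c).} All context tokens have the same $h_j$, so \eqref{eq:spread} gives the first claim of (b). Now average \eqref{eq:y} over $k$. We have $\sum_kh_k=1-\Phi\ge0$, and Lemma~\ref{lem:desc} gives $K^{-1}\sum_kR_k\le12\kappa$. Averaging \eqref{eq:y} over $j$ gives $\beta_t\ge H_t-K^{-3}$. Hence
\begin{equation}\label{eq:aHb}
\alpha_t\le H_t+O(1/\lambda)\le\beta_t+O(1/\lambda).
\end{equation}
With \eqref{eq:ab}, this proves (b). It follows that $b_j\le O(1/(\lambda J))$, so $\sum_kb_k\ge-O(1/\lambda)$ by conservation. The context weight is thus at most $1+O(1/\lambda)$. By Jensen's inequality the informative weight is at least $1-O(1/\lambda)$. So $\tS\le1/2+O(1/\lambda)$, and (c) follows because $c\ge2$.

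\emph{Part (d), upper bound on $H_t$.} The tokens outside $\cH$ have total weight at most $4$. Let $\bar b$ be the mean of the heavy logits, so that $M\ge e^{\bar b}/K$. By conservation, the increment of $\bar b$ is
\[
-\frac1{|\cH|}\sum_{i\notin\cH}z_i\le\frac{16\kappa}M\le\min\{1,\ 16\kappa Ke^{-\bar b}\}.
\]
So $e^{\bar b}$ grows by at most $32\kappa K\le K$ per step. Consequently,
\begin{equation}\label{eq:budget}
\sum_{i\notin\cH}(-b_i)=|\cH|\,\bar b\le\frac8{p_*}\log(1+KT)=O(B).
\end{equation}
Suppose $H_t\ge1$. Then \eqref{eq:y} gives $y_j\ge J$, so $-b_j\ge0$. For $x,x'\in[0,1/4]$ we have $\log(1+x-x')\ge x/2-2x'$. Applied to \eqref{eq:low}, this gives
\[
-b_k\ge\frac{H_t-1}{2K}-\frac{2p_k\tau_t}K\qquad\text{for light }k.
\]
There are at least $K/2$ light methods. So the left side of \eqref{eq:budget} is at least $(H_t-1)/4-4/p_*$, and $H_t\le O(B)$.

\emph{Part (d), remaining bounds.} Let $\beta^*=\max_{s\le t}\beta_s\ge0$. By (b), $e^{-b_j}\le2+\beta^*$ up to time $t$, so Lemma~\ref{lem:desc} gives $J^{-1}\sum_jR_j\le6\kappa(2+\beta^*)$. By (c), $\int_0^t\psi=O(L/p_*)$. Averaging \eqref{eq:y} over $j$ yields $\beta^*\le O(B)+6\kappa\beta^*$, so $\beta^*=O(B)$. Finally, \eqref{eq:ab} and \eqref{eq:aHb} give $H_t\ge-\beta_t-O(1)\ge-O(B)$.
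\end{proof}

\begin{lemma}[The Clock Stalls]\label{lem:stall}
Every step $t\le T$ is admissible and satisfies $\tau_t\le(1+O(\xi^2))K/p_*$.
\end{lemma}
\begin{proof}
The clock advances by at most $1$ per step, so it suffices to prove the bound for admissible $t$. We compare the trajectory with vectors of total attention slightly above one. This shows that further progress of the clock would lower the loss by more than is possible.

\emph{Step 1: some top method is always underfit.} We claim that for every $S$ in the simplex there is $k\le m$ with $F_k\le(1-\xi^2)p_k$. Otherwise $(K-m)/Z\le\sum_{k>m}F_k\le q_m+\xi^2$, and so
\[
\lambda\ge\sum_{k\le m}\log(ZF_k)\ge D_m+m\log\frac{(1-\xi^2)(1-m/K)}{1+\xi^2/\gamma}\ge D_m-O(\xi).
\]
This contradicts $D_m\ge\lambda+\gamma$. For such a $k$, let $V$ be $\xi^2/(2\lambda)$ times the $k$th unit vector. On the segment from $S$ to $S+V$ we have $F_k\le e^{\xi^2/2}(1-\xi^2)p_k\le(1-\xi^2/2)p_k$. Since $\partial_k\ell=F_k-p_k$ and $1/\lambda\ge\xi$,
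\begin{equation}\label{eq:gain}
\ell(S+V)\le\ell(S)-\xi^5p_*/4 .
\end{equation}

\emph{Step 2: a comparison inequality.} Put $w=\xi^7K/p_*\ge1$. Let $s<t$ be admissible, with $\tau_s\ge K/p_*$ and $\tau_t-\tau_s\ge w$. Let $V\ge0$ be any vector supported on the methods $1,\dots,m$ with $\|V\|_1\le1$. We claim that
\begin{equation}\label{eq:comp}
\ell(S(t))\le\ell(Q)+O(\xi^6p_*)\qquad\text{for both }Q=V\text{ and }Q=S(s)+V.
\end{equation}
Convexity gives $\ell(S)-\ell(Q)\le\langle Q,h\rangle-\bar h$ at each step. Lemmas~\ref{lem:up} and~\ref{lem:desc} give $\ell(S(r))\ge\ell(S(t))-2\delta$ for $r\le t$. Summing against the clock and using Lemma~\ref{lem:prof}(d), we obtain
\begin{equation}\label{eq:regret}
(\tau_t-\tau_s)\big(\ell(S(t))-\ell(Q)-2\delta\big)\le\sum_iQ_i\int_s^th_i+O(B).
\end{equation}
By Lemma~\ref{lem:prof}(a), $y_k(r)\le y_k(s)+O(\epsilon K)$ for $s\le r\le t$. Hence $R_k(t)-R_k(s)\le6\kappa(y_k(s)+O(\epsilon K))$, and \eqref{eq:y} gives
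\[
\int_s^th_k\le2y_k(s)+O(\epsilon K).
\]
We now bound the sum in \eqref{eq:regret}.
\begin{itemize}
\item The vector $V$ contributes at most $O(\epsilon K)$, because $y_k(s)=O(\epsilon K)$ for $k\le m$.
\item The heavy coordinates of $S(s)$ contribute at most $2|\cH|+O(\epsilon K)$, because $S_ky_k\le1$.
\item The light coordinates contribute at most $\sum_k(2/K)p_k\tau_t\le4/p_*$, because $h_k\le p_k$.
\item The context coordinates contribute at most $0$.
\end{itemize}
The right side of \eqref{eq:regret} is therefore at most $O(\epsilon K)$. Since $\epsilon K/w=\xi^6p_*\ge\delta$, this proves \eqref{eq:comp}.

\emph{Step 3: counting intervals.} Let $t_0$ be the first step with $\tau\ge K/p_*$, and let $t_{r+1}$ be the first step with $\tau\ge\tau_{t_r}+w$. We consider only those $t_r$ that exist and are admissible.

For any $S$ in the simplex, let $V$ be its restriction to the methods $1,\dots,m$. Then $Z(V)\le Z(S)$, so $\ell(V)\le\ell(S)+p_*$. By \eqref{eq:comp}, $\ell(S(t_1))$ is within $2p_*$ of the minimum of $\ell$ on the simplex. By \eqref{eq:gain} and \eqref{eq:comp},
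\[
\ell(S(t_{r+1}))\le\ell(S(t_r))-\xi^5p_*/5 .
\]
So only $O(\xi^{-5})$ of the $t_r$ are admissible. Consecutive ones are at most $2w$ apart on the clock. Every admissible $t$ therefore has $\tau_t\le K/p_*+O(\xi^{-5}w)=(1+O(\xi^2))K/p_*$.
\end{proof}

\begin{lemma}[The Clock Reaches the Cutoff]\label{lem:prog}
If $t\le T$ and $\tau_t\le(1-\xi^2)K/p_*$, then $t<K^{14m}$.
\end{lemma}
\begin{proof}
We show that $M\le K^{10m}$ at all steps up to $t$. This suffices, because then $K^2>\tau_t\ge tK^{-10m-2}$.

Call the methods $k\ge m$ and the context tokens \emph{outside} tokens. By Lemma~\ref{lem:prof}(a), $y_k\ge\xi^2K/2$ for $k\ge m$, and hence $F_k\le2/K$ for these $k$. Together with Lemma~\ref{lem:prof}(c), this shows that the outside tokens have total weight $M_{\rm out}\le2\xi^{-2}+2\le K$ and satisfy $-h_i-e_i\le O(L/K)$. If $m=1$ we are done. Otherwise put $U=\sum_{k<m}b_k$. By conservation, its increment $\Delta U$ satisfies
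\begin{equation}\label{eq:U}
\Delta U\le\kappa\frac{M_{\rm out}}M\big(\bar h+O(L/K)\big),\qquad|\Delta U|\le4\kappa\frac{M_{\rm out}}M .
\end{equation}

Call a step \emph{quiet} if $\|z\|_2\le\kappa K^{-3}$. We claim that $\bar h\le-\xi^3p_*$ at every quiet step with $M\ge K^2$. Suppose not, and take $k<m$. If $S_k\le1/K$, then $F_k\le2/K\le p_k$. If $S_k>1/K$, then \eqref{eq:up} gives $|h_k-\bar h|\le2K^{-2}$. In both cases $F_k\le(1+\xi^2)p_k$.

The outside tokens receive total attention at most $1/K$. So the terms of $Z$ other than those of the methods $k<m$ sum to at most $Ke^{\lambda/K}+O(L)\le(1+\xi^2)K$. Thus
\[
(1+\xi^2)K/Z\ge1-\sum_{k<m}F_k\ge q_{m-1}-\xi^2 .
\]
Since $q_{m-1}\ge\gamma$, it follows that
\[
\lambda(1-1/K)\le\sum_{k<m}\log(ZF_k)\le D_{m-1}+m\log\frac{(1+\xi^2)^2}{1-\xi^2/\gamma}\le D_{m-1}+O(\xi).
\]
This contradicts $D_{m-1}\le\lambda-\gamma$ and proves the claim.

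By \eqref{eq:par} and \eqref{eq:U}, quiet steps with $M\ge K^2$ do not increase $U$. By Lemma~\ref{lem:desc}, at most $6K^6/\kappa$ steps are not quiet. So the positive increments of $U$ at all steps with $M\ge K^8$ sum to at most $(6K^6/\kappa)\cdot4\kappa K^{-7}\le1$. At a step with $M<K^8$, which includes step $0$, we have $U\le9m\log K$ and $\Delta U\le1$. Hence $U\le9m\log K+2$ throughout.

Every $b_k$ is at least $-\log2$, so $b_k\le10m\log K$ for $k<m$. Therefore $M\le mK^{10m-1}+K\le K^{10m}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sft}}

\begin{proof}
Define
\[
\vartheta_t=\min\Big\{1,\ \frac{p_*\tau_t}{(1-\xi^2)K}\Big\}.
\]
This sequence is nondecreasing, and Lemma~\ref{lem:prog} gives $\vartheta_t=1$ for $K^{14m}\le t\le T$. Lemma~\ref{lem:stall} gives $\tau_t/K=(1+O(\xi^2))\vartheta_t/p_*$. By Lemma~\ref{lem:prof}, for all $t\le T$,
\[
e^{-b_k}=\Big(1-\vartheta_t\frac{p_k}{p_*}\Big)_++O(\xi^2),\qquad e^{b_j}=\frac J{J+\beta_t}+O(K^{-3}),
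\]
and $-O(1/\lambda)\le\beta_t\le O(B)$. On the test prompt, $1/s_k-1$ is a convex combination of the numbers $e^{b_j-b_k}$. So $1/s_k-1=\omega_k(t)+O(\xi^2)\le1+O(1/\lambda)$. Since $\xi^2\log K\to0$, equation \eqref{eq:odds} yields \eqref{eq:main}.

It remains to bound $\beta_t$ from below. A step with $M\le T/K^5$ advances the clock by at least $K^3/T$. Since $\tau_T\le K^2$, at most $T/K$ steps $t<T$ are of this kind. At every other step, $2\max_ie^{b_i}\ge M>T/K^5$. Then \eqref{eq:ab} and Lemma~\ref{lem:prof}(b) give
\[
2\beta_t\ge\alpha_t+\beta_t-O(1)\ge\log T-5\log K-O(1)\ge\log T-6\log K.\qedhere
\]
\end{proof}

\section{Proofs of RL}\label{app:rl}

\begin{proof}[Proof of Theorem~\ref{thm:rl}]
Put
\[
E=1-\Phi,\qquad E_0=\frac{1+(L-1)K}{K^{c+1}},\qquad \mu=\kappa E_0\Big(\frac1K+\frac1J\Big),\qquad t_{\rm RL}=\lceil\lambda^2/\mu\rceil .
\]
Then $K^{-c-4}\le\mu\le1$, so $t_{\rm RL}\le K^{c+5}$ and $K^{1/4}t_{\rm RL}\le K^{1/3}/\mu$. For sampled RL, take a union bound in Lemma~\ref{lem:up} over the questions and the polynomially many steps $t\le K^{1/3}/\mu$. We prove by induction that at these steps, for all $k$ and $j$,
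\[
\text{(i) }b_k\ge0\ge b_j,\qquad\text{(ii) }\max_ky_k\le2\min_ky_k,\qquad\text{(iii) }e^{b_k-b_j}\le\sqrt K .
\]

Suppose these hold up to step $t$. Then Lemma~\ref{lem:up} applies, $1/(2\sqrt K)\le\tS\le1/2$, and $1/(4K)\le S_k\le2/K$. Hence $Z=(1+o(1))K$ and $|F_k-F_{k'}|=O(\lambda/K^2)$. Moreover,
\[
\Omega(E_0)\le E=o(1),\qquad E\le\psi\le2E,\qquad\delta=O(E/K^2),
\]
and $E=O(E_0)$ whenever $\tS\le1/\lambda$. Since $h_k-h_j=\Theta(E)$ and $|h_k-h_{k'}|=O(\lambda E/K^2)$, we obtain
\[
h_k-\bar h+e_k=\Theta(\tS E),\qquad h_j-\bar h+e_j=-\Theta(E).
\]
These signs preserve (i).

Each step lowers $y_k$ by $\Theta(\tS E)\,d\tau$. Since $0<y_k\le K$, we get $\int_0^{t+1}E=O(K^{3/2})$. By \eqref{eq:spread}, $|y_k-y_{k'}|=O(\lambda/\sqrt K)$ at step $t+1$. By (i), (iii) and $|z_k|\le1$, we have $y_k(t+1)\ge\sqrt K/e$. So (ii) is preserved.

Similarly, $y_j-J=\Theta(\int_0^tE)$ for every $j$. Hence $S_j=\Theta(\tS/J)$ and $e^{b_k-b_j}=\Theta(1/\tS)$. By \eqref{eq:up}, each step raises $e^{b_k-b_j}$ by $\Theta(\kappa E(1/K+1/J))$. This increment is always $\Omega(\mu)$ and $O(1)$. It is $O(\mu)$ once $e^{b_k-b_j}$ exceeds a large constant times $\lambda$, because then $\tS\le1/\lambda$. At every step $r\le t+1$ we therefore have
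\[
\Omega(\mu r)\le e^{b_k-b_j}\le O(\lambda+\mu r).
\]
The upper bound preserves (iii) and completes the induction. For $t_{\rm RL}\le t\le K^{1/3}/\mu$, the lower bound gives $s_k=1-O(\lambda^{-2})$. By \eqref{eq:odds}, every method then has error $(1+o(1))K^{1-c}$.

For population RL, symmetry keeps all $b_k$ equal and all $b_j$ equal. On every prompt $h_j\le0\le h_k$, and the $h_j$ coincide, so $h_j\le\bar h$. Thus $b_j$ never increases, and by conservation $b_k$ never decreases. The bound on $s_k$ therefore persists for all $t\ge t_{\rm RL}$.
\end{proof}

\section{Proof of Corollary~\ref{cor}}\label{app:cor}

\begin{proof}
\emph{(a)} Here $J/(J+\beta_t)=1+o(1/\log K)$. With $x=\min\{1,\vartheta_tp_k/p_*\}$, equation \eqref{eq:main} becomes $\Odds_k=(1+o(1))K^{-x/(2-x)}$. If $x\le(\log K)^{-2/3}$, this equals $(1+o(1))K^{-x/2}$. Otherwise both $\Odds_k$ and $K^{-\vartheta_tp_k/(2p_*)}$ are $o(1)$. The formula follows from $\Acc_k=1/(1+\Odds_k)$.

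\emph{(b)} Take $T=\lceil\exp(AJ/\log K)\rceil$ for a constant $A>0$. Then Assumption~\ref{ass} holds, with $B=(A+o(1))J/(p_*\log K)$. Since $p_k/p_*=o(1/\log K)$, equation \eqref{eq:main} gives
\[
\Odds_k(t)=(1+o(1))K^{-\beta_t/(2J+\beta_t)}.
\]
If $A$ is small enough, the bound $\beta_t\le O(B)$ keeps this above $1/2$ for all $t\le T$. For any $A$, some $t<T$ has $\beta_t\ge(A/2-o(1))J/\log K$, and there $\Odds_k\le e^{-A/4}+o(1)$. This is below $1/2$ for $A=4$. Accuracy at least $2/3$ is equivalent to odds at most $1/2$, so the claim follows.

\emph{(c)} Let $\hat p$ be the empirical frequencies. By Chernoff's bound, with probability at least $1-2Ke^{-\xi^{-2}/3}=1-o(1)$,
\[
|\hat p_k-p_k|\le\xi^2\max\{p_k,p_*\}\qquad\text{for all }k.
\]
On this event, the $k$th largest empirical frequency lies between $(1-\xi^2)p_k$ and $(1+\xi^2)p_k$ for each $k\le m$. So for $r\le m$, passing to $\hat p$ changes $q_r$ by at most $\xi^2$ and $D_r$ by $O(m\xi^2/\gamma)=O(\xi)$. The empirical distribution therefore has cutoff index $m$, margin at least $\gamma/2$, and cutoff frequency $\hat p_*=(1+O(\xi^2))p_*$. Theorem~\ref{thm:sft} applies to it. Finally, uniformly in $\vartheta\in[0,1]$,
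\[
(1-\vartheta\hat p_k/\hat p_*)_+=(1-\vartheta p_k/p_*)_++O(\xi^2),
\]
and this error changes \eqref{eq:main} only by a factor $1+o(1)$.
\end{proof}

\end{document}
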